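# Certifying a Clustering of Lines: A Helly Theorem of Order $2^k$

Claude

*Autonomous unpublished manuscript*

Suppose that every $h$ lines of a finite family in $\mathbb{R}^d$ can be met by $k$ unit balls. How large must $h$ be to guarantee that the whole family can be met by $k$ balls whose radius depends only on $k$? For piercing by $k$ points, the Helly number is $\binom{k+2}{2}$. We show that for balls the answer is $\Theta(2^k)$, in every dimension $d\ge 2$.

We also show that the optimal size of a $k$-center coreset for lines, with approximation factor depending only on $k$, is $\Theta(k2^k)$. For a large constant factor $\alpha$, size $2^{(1+O(1/\alpha))k}\,\mathrm{poly}(k)$ suffices. Earlier coresets for lines depend on $k$ as $k^{O(k)}$. The same improvement holds for the total sensitivity of $k$-median and $k$-means clustering of lines.

## 1. INTRODUCTION

Let $\mathcal L$ be a finite family of lines in $\mathbb{R}^d$. For a set $X$ of at most $k$ centers, put $\mathrm{cost}(\mathcal L,X)=\max_{\ell\in\mathcal L}d(\ell,X)$, and let $r_k(\mathcal L)$ be the least possible cost. Computing $r_k(\mathcal L)$ is the $k$-center problem for lines. It was introduced in [Gao et al. 2010] to model the clustering of data items that each lack one measurement.

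An upper bound on $r_k(\mathcal L)$ is certified by exhibiting the centers. We ask how many lines are needed to certify a *lower* bound, when any bounded loss in the radius is acceptable.

Three facts suggest a small answer. For points, $k+1$ items certify the radius within a factor 2 [González 1985]. For lines and $k=1$, three items do so [Gao et al. 2008]. Finally, $\binom{k+2}{2}$ lines always certify that $r_k(\mathcal L)>0$, by a standard dimension count (compare [Lovász 1977]). Indeed, after a generic projection to the plane, $k$ points define a form of degree $k$ in the three coefficients of a line. A minimal family that cannot be pierced yields one such form per line, and these forms are linearly independent.

One might expect a huge approximation factor to make unit balls behave like points. It does not.

**A Helly theorem for lines.** A subfamily $\mathcal L'\subseteq\mathcal L$ is an *$\alpha$-witness* if $r_k(\mathcal L)\le\alpha\, r_k(\mathcal L')$. Let $w(k,\alpha)$ be the least number such that every finite family, in every dimension, has an $\alpha$-witness of at most that size. Put $w(k)=\min_\alpha w(k,\alpha)$. Throughout, $C$ denotes an absolute constant.

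**THEOREM 1.1.** $2^{k+1}-1\le w(k)\le C\,2^k$.

Thus, if every $C2^k$ lines can be met by $k$ unit balls, then all of them can be met by $k$ balls of radius $\alpha(k)$. With $2^{k+1}-2$ in place of $C2^k$ this fails for every radius, already in the plane.

**Coreset results.** A subfamily $\mathcal L'$ is an *$\alpha$-coreset* if $\mathrm{cost}(\mathcal L,X)\le\alpha\,\mathrm{cost}(\mathcal L',X)$ for every set $X$ of $k$ centers. Every coreset is a witness. Define $c(k,\alpha)$ and $c(k)$ as above, with coresets in place of witnesses. Coresets turn out to be larger by a factor of order $k$.

**THEOREM 1.2.** $(k+2)2^{k-1}\le c(k)\le k2^k+1$.

The base 2 is approached even when the factor does not grow with $k$.

**THEOREM 1.3.** *For $\alpha\ge C$ we have $c(k,\alpha)\le Ck^2\log(2k)\,2^{(1+C/\alpha)k}$.*

For $z\ge1$, the *sensitivity* of $\ell\in\mathcal L$ is $\sup_X d(\ell,X)^z/\sum_{m\in\mathcal L}d(m,X)^z$, over sets of $k$ centers with nonzero denominator [Langberg and Schulman 2010]. The cases $z=1,2$ are $k$-median and $k$-means. Importance sampling gives weighted $(1+\varepsilon)$-coresets whose size is nearly linear in the sum of the sensitivities; see [Feldman et al. 2020].

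**COROLLARY 1.4.** *For fixed $z$, the sensitivities of $n\ge2$ lines in $\mathbb{R}^d$ sum to $O(k^{z+1}2^k\log n)$. There are planar families for which the sum exceeds $k2^{k-1}$.*

The factor $\alpha(k)$ behind Theorem 1.1 comes from a limiting argument and is not explicit. Our bounds concern size, and we make no claim about the time needed to find the subfamilies.

**Related work.** The algorithms of [Gao et al. 2010] for $k\le3$ rest on a Helly theorem for contracted "crosses", which supplies witnesses for two centers confined to given lines. Contractions of more general sets are studied in [Langberg and Schulman 2009]. [Lee and Schulman 2013] give algorithms for axis-parallel flats and hardness results for general flats. For covering points by $k$ cylinders, [Agarwal et al. 2005] construct certificates whose size is factorial in $k$. Appendix B transfers Theorem 1.1 to the planar case of that problem.

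**Comparison with earlier coresets.** The closest construction is in App. B of [Gao et al. 2010]. It splits the lines into nearly concurrent groups and applies a multiplicative coreset to the directions in each group. We borrow this reduction. Its size is $k^{O(k)}\,\mathrm{polylog}\,n$, and the inequality proved for it has an additive term proportional to $r_k(\mathcal L)$. The $k$-means coresets for lines of [Marom and Feldman 2019] also carry a factor $k^{O(k)}$.

[Har-Peled 2006] gives a $2^k$ lower bound on coresets for weighted centers, and the concurrent lines inside our Lemma 2.4 are an angular version of that phenomenon. Concurrent lines have radius zero, so they give no lower bound for witnesses.

**Organization.** Section 2 sets up notation, proves the lower bounds, and outlines the upper bounds. Section 3 treats coresets and sensitivity. Section 4 completes Theorem 1.1. Appendix A proves a preliminary bound used throughout.

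## 2. PRELIMINARIES AND OUTLINE OF THE PROOFS

We write $|xy|$ for the distance between points. We set $d(\ell,\emptyset)=\infty$ and give the empty family cost 0. Logarithms are binary. For two lines or directions, $\delta(\cdot,\cdot)$ is the sine of the angle between them; it satisfies the triangle inequality.

If a line $m$ passes within $r$ of a point $a$, and $u$ is the direction of $x-a$ (arbitrary if $x=a$), then translating $m$ through $a$ gives
$$\bigl|\,d(x,m)-|xa|\,\delta(m,u)\,\bigr|\le r. \tag{1}$$

**LEMMA 2.1.** *If $m,m'$ pass within $r$ of $a$, and $m$ passes within $r$ of $x$, then $\bigl|\,d(x,m')-|xa|\,\delta(m,m')\,\bigr|\le3r$.*

PROOF. By (1), $|xa|\,\delta(m,u)\le2r$. Apply (1) to $m'$ and use the triangle inequality. □

A line $\ell\in\mathcal L$ is *$\alpha$-exposed, with radius $r>0$,* if some set $X_\ell$ of at most $k$ centers satisfies
$$\mathrm{cost}(\mathcal L\setminus\{\ell\},X_\ell)\le r,\qquad d(\ell,X_\ell)>\alpha r .$$
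Increasing $r$ slightly makes both inequalities strict. An exposed line stays exposed in subfamilies. If $\ell$ is not $\alpha$-exposed, then $\mathcal L\setminus\{\ell\}$ is an $\alpha$-coreset.

### 2.1 A naive coreset

Deleting unexposed lines one at a time loses a factor $\alpha$ per deletion. We therefore need a starting family whose size depends only on $k$. The following is proved in Appendix A.

**PROPOSITION 2.2.** *Every finite family of lines has a 44-coreset of size at most $n_0(k)=2^{O(k\log 2k)}$.*

### 2.2 The lower bounds

To *double* a planar family, we add for each line a twin, obtained by rotating the line slightly about one of its points.

**LEMMA 2.3.** *For all $k\ge0$ and $\alpha\ge1$ there is a planar family $\mathcal L$ of $2^{k+1}-1$ pairwise non-parallel lines with $r_k(\mathcal L)>\alpha$ and $r_k(\mathcal L\setminus\{\ell\})<1$ for every $\ell\in\mathcal L$.*

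PROOF. For $k=0$ take one line. Let $\mathcal L$ be the family for $k-1$, and let $X_\ell$ consist of $k-1$ centers with cost less than 1 on $\mathcal L\setminus\{\ell\}$. Double $\mathcal L$ so slightly that:

(i) all directions remain distinct;

(ii) $X_\ell$ has cost less than 1 on all lines other than $\ell$ and its twin;

(iii) every choice of one line from each pair has $r_{k-1}>\alpha$.

Condition (iii) holds by continuity. A center that serves two lines at a definite angle is confined to a bounded region, and a center that serves only one line can be moved with it.

Add a line $V$ with a new direction, so far away that no ball of radius $\alpha$ meets $V$ and two other lines. This is possible by (i). The new family has $2|\mathcal L|+1$ lines.

Suppose that $k$ balls of radius $\alpha$ meet all of them. A ball meeting $V$ meets at most one other line. The remaining $k-1$ balls then meet a line from every pair, contrary to (iii).

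If we omit a member of the pair of $\ell$, use $X_\ell$ and the intersection of $V$ with the other member. If we omit $V$, use any $X_\ell$ and the intersection of $\ell$ with its twin. In both cases the cost is less than 1. □

**LEMMA 2.4.** *For all $k\ge0$ and $\alpha\ge1$ there is a planar family of $(k+2)2^{k-1}$ lines, all of them $\alpha$-exposed.*

PROOF. Suppose that each line $\ell$ of a family is exposed by $X_\ell$ with radius $r_\ell$, and that the inequalities are strict. Double the family sufficiently slightly. Then either member of the pair of $\ell$ is exposed, with the same radius, by $X_\ell$ together with any sufficiently remote point of the other member.

In particular, start with one line $V$ and double $j$ times about a fixed point $v\in V$. This gives a bundle of $2^j$ lines through $v$, as close to $V$ as we wish, each exposed by $j$ centers. Dilation about $v$ preserves the bundle, so the radii can be prescribed.

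We now use induction, starting from one line for $k=0$. Double the family for $k-1$, and choose $\rho>0$ so that all its lines pass within $\rho$ of the origin. Take a line $V$ at distance more than $\alpha\rho$ from the origin that crosses all these lines at sufficiently remote points. Replace $V$ by a bundle of $2^{k-1}$ lines. Make the bundle so narrow that each member passes within $\min_\ell r_\ell$ of every crossing point and stays farther than $\alpha\rho$ from the origin.

A line of the doubled family is exposed by $X_\ell$ and the point where its twin crosses $V$. A line of the bundle is exposed, with radius $\rho$, by its own $k-1$ centers and the origin. The number of lines is $2(k+1)2^{k-2}+2^{k-1}=(k+2)2^{k-1}$. □

No proper subfamily is an $\alpha$-witness in Lemma 2.3, and none is an $\alpha$-coreset in Lemma 2.4. This proves the lower bounds of Theorems 1.1 and 1.2.

### 2.3 Overview of the upper bounds

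The directions of lines passing near a common point behave like the leaves of a tree. Exposing a leaf requires a center for every branch that leaves the path to it. So such a *pencil* has at most about $2^k$ exposed lines. The centers exposing one line split the other lines into $k$ pencils, which gives the bound $k2^k+1$.

For witnesses all lines are exposed with the same radius, and we must save a factor $k$. In a pencil of nearly $2^k$ lines, almost every center is needed to cut off a balanced branch. The same centers must also cover the other pencils. We show that two pencils cannot both be covered in this incidental way.

## 3. EXPOSED LINES AND CORESETS

We use the following metric Ramsey theorem [Mendel and Naor 2007].

*There is a constant $c_0\ge1$ such that, for $\beta>c_0$, every $N$-point metric space $(P,\delta)$ has a subset of at least $N^{1-c_0/\beta}$ points carrying an ultrametric $u$ with $\delta\le u\le\beta\delta$.*

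**LEMMA 3.1.** *Let $(P,u)$ be a finite ultrametric space. Suppose that for each $p\in P$ the set $P\setminus\{p\}$ is a union of at most $k$ nonempty sets $S$ with $u(p,S)>\operatorname{diam}S$. Then $|P|\le2^k$.*

PROOF. This is a form of Kraft's inequality. It is trivial if $|P|\le1$, and $k=0$ forces this case. Otherwise the relation $u(p,q)<\operatorname{diam}P$ has $s\ge2$ equivalence classes. Each set $S$ lies in one class, so every $p$ spends at least $s-1$ sets outside its own class. By induction, $|P|\le s\,2^{k-s+1}\le2^k$. □

**LEMMA 3.2.** *Let $\beta=(\alpha-3)/4\ge2c_0$. Every family has at most*
$$T=1+k\bigl\lfloor 2^{(1+2c_0/\beta)k}\bigr\rfloor$$
*$\alpha$-exposed lines.*

PROOF. Discard the unexposed lines, and fix $X_\ell$ and $r_\ell$ for the others. Let $\ell_0$ have the smallest radius. The centers $X_{\ell_0}$ partition the other lines into at most $k$ groups, each passing within $r_{\ell_0}$ of one point. Fix a group $A$, with point $a$.

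For $\ell\in A$ and $x\in X_\ell$, let $S$ be the set of lines of $A$ within $r_\ell$ of $x$. For $m,m'\in S$, Lemma 2.1 gives
$$|xa|\,\delta(m,m')\le4r_\ell,\qquad |xa|\,\delta(\ell,m)>(\alpha-3)r_\ell .$$
So $A\setminus\{\ell\}$ is a union of at most $k$ sets $S$ with $\delta(\ell,S)>\beta\operatorname{diam}S$. In particular $\delta$ is a metric on $A$.

The subset given by the Ramsey theorem satisfies the hypothesis of Lemma 3.1. Hence $|A|^{1-c_0/\beta}\le2^k$, and so $|A|\le2^{(1+2c_0/\beta)k}$. □

PROOF. **(of Theorem 1.2, upper bound)** Choose $\alpha$ so large that $T=1+k2^k$. Start with the coreset of Proposition 2.2 and delete unexposed lines one at a time. What remains is a $44\alpha^{n_0(k)}$-coreset of at most $T$ lines. □

The next two proofs use the sampling arguments of [Clarkson and Shor 1989]. The passage from $k$-center coresets to sensitivity follows an idea of [Varadarajan and Xiao 2012].

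PROOF. **(of Theorem 1.3)** Consider a family of more than $2T$ lines. A random member of a random $2T$-element subfamily is $\alpha$-exposed in that subfamily with probability at most $1/2$. Hence there is a set $R$ of $2T-1$ lines such that at least half of the other lines $\ell$ are unexposed in $R\cup\{\ell\}$. These lines satisfy $d(\ell,X)\le\alpha\,\mathrm{cost}(R,X)$ for all $X$.

Keep $R$, discard these lines, and repeat on the rest. When at most $2T$ lines are left, keep them all. Every discarded line is controlled directly by lines that are kept, so the losses do not accumulate.

Applied to the coreset of Proposition 2.2, this gives a $44\alpha$-coreset of size $O(T\log n_0)=O(Tk\log2k)$. Replacing $\alpha$ by $\alpha/44$ proves the theorem. □

PROOF. **(of Corollary 1.4)** Take $\beta=2c_0k$, so that $\alpha=O(k)$ and $T=O(k2^k)$. Let $j(\ell)$ be the minimum, over $X$ with $d(\ell,X)>0$, of the number of lines $m$ with $d(m,X)\ge d(\ell,X)/\alpha$. The sensitivity of $\ell$ is at most $\alpha^z/j(\ell)$.

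Keep each line independently with probability $1/j$. A line with $j(\ell)\le j$ is kept and exposed with probability at least $\frac1j(1-\frac1j)^{j-1}\ge\frac1{ej}$. So at most $ejT$ lines have $j(\ell)\le j$. The sensitivities therefore sum to at most $e\alpha^zT(1+\ln n)$.

For the lower bound, let $\alpha\to\infty$ in Lemma 2.4. Every sensitivity then tends to 1. □

## 4. HELLY THEOREM FOR LINES

**PROPOSITION 4.1.** *For every $k$ there is an $\alpha$ with the following property. If all lines of a family are $\alpha$-exposed with the same radius, then the family has at most $C2^k$ lines.*

PROOF. **(of Theorem 1.1, upper bound)** Start with the coreset of Proposition 2.2. Delete a line $\ell$ whenever the current family satisfies $r_k(\mathcal L)\le\alpha\,r_k(\mathcal L\setminus\{\ell\})$. The final family $\mathcal L$ is a $44\alpha^{n_0(k)}$-witness.

Choose $r>0$ with $\max_\ell r_k(\mathcal L\setminus\{\ell\})\le r<r_k(\mathcal L)/\alpha$. Optimal centers for $\mathcal L\setminus\{\ell\}$ must be farther than $\alpha r$ from $\ell$. So Proposition 4.1 applies. □

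The rest of this section proves Proposition 4.1.

### 4.1 Passing to the limit

Fix $k$ and $N$. Suppose that for every positive integer $\alpha$ there is a family of $N$ lines, all $\alpha$-exposed with radius 1. The dimension may depend on $\alpha$. Since we may rescale and pass to subfamilies, it suffices to show that $N\le C2^k$.

Number the lines, and number the $k$ points of each $X_\ell$, allowing repetitions. From now on a *line* or a *center* is one of the resulting $N$ or $kN$ sequences indexed by $\alpha$.

Fix a nonprincipal ultrafilter. For nonnegative sequences, write $f\preceq g$ if, for some constant $K$, the inequality $f\le Kg$ holds on a set of the ultrafilter. This is a total preorder, compatible with products. Denote its strict part by $\prec$ and its equivalence by $\asymp$. We have $f+g\asymp\max(f,g)$, so $\delta$ satisfies the ultrametric inequality with $\preceq$ in place of $\le$.

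A center $x$ *covers* $m$ if $d(x,m)\preceq1$. The centers of $X_\ell$ together cover every line except $\ell$, and none covers $\ell$. A *pencil* is a nonempty set of lines covered by one center, its *apex*. By Lemma 2.1, if $m,m'$ belong to a pencil with apex $a$ and $x$ covers $m$, then
$$x\text{ covers }m'\iff |xa|\,\delta(m,m')\preceq1. \tag{2}$$
Distinct lines $\ell,m$ of a pencil have $\delta(\ell,m)\succ0$. Otherwise the center of $X_\ell$ covering $m$ would cover $\ell$.

### 4.2 One pencil

A pencil $A$ has a tree whose nodes are subsets of $A$. The root is $A$. The children of a node $U$ with $|U|\ge2$ are the classes of the relation $\delta(m,m')\prec\operatorname{diam}U$. There are at least two children, and lines in different children have $\delta\asymp\operatorname{diam}U$. A line of $A$ at distance $\prec\operatorname{diam}U$ from $m\in U$ lies in the same child as $m$.

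Call $U$ *balanced* if it has exactly two children, each with between $2/5$ and $3/5$ of its lines.

Let $\ell\in A$. Suppose that $x\in X_\ell$ covers some $m\in A$, and let $U$ be the smallest node containing $\ell$ and $m$. Since $x$ does not cover $\ell$, (2) shows that all lines of $A$ covered by $x$ lie in the child of $U$ containing $m$. We *charge* $x$ to $U$. If an internal node containing $\ell$ has $s$ children, then at least $s-1$ centers of $X_\ell$ are charged to it.

A center $x\in X_\ell$ is *efficient* if it is the only center of $X_\ell$ charged to some balanced node $U$ with $|U|\le|A|/8$. In that case the lines of $A$ covered by $x$ are exactly those of the child of $U$ not containing $\ell$.

**LEMMA 4.2.** *Every pencil $A$ has at most $2^k$ lines. For a uniformly random $\ell\in A$, the expected number of inefficient centers in $X_\ell$ is at most $50(k-\log|A|)+5$.*

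PROOF. Let $H(U)$ be the entropy of the child containing a uniformly random member of $U$. By the chain rule,
$$\log|A|=\mathbf E_\ell\sum_{U\ni\ell}H(U),$$
where the sum is over internal nodes.

Let $c\ge1$ be the number of centers of $X_\ell$ charged to $U$. Call $U$ *tight* for $\ell$ if it is balanced and $c=1$; then $H(U)\le1$. In all other cases $H(U)\le0.98c$. Indeed, if $c=1$, then $U$ has two children, and the binary entropy at $2/5$ is less than $0.98$. If $c\ge2$, then $H(U)\le\log(c+1)\le0.8c$.

Let $t(\ell)$ count the centers of $X_\ell$ not charged to tight nodes. We obtain $\log|A|\le k-0.02\,\mathbf E\,t(\ell)$.

Finally, $(3/5)^5<1/8$. So at most five balanced nodes containing $\ell$ have more than $|A|/8$ lines, and at most $t(\ell)+5$ centers are inefficient. □

### 4.3 Two pencils

Let $A$ and $B$ be disjoint pencils, each with at least 8 lines, and let $a$ and $b$ be their apexes. Efficiency of a center of $X_\ell$ always refers to the pencil containing $\ell$. An ordered pair $(\ell,m)$ from different pencils is *costly* if no efficient center of $X_\ell$ covers $m$.

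**LEMMA 4.3.** *At least $|A||B|/32$ pairs in $(A\times B)\cup(B\times A)$ are costly.*

PROOF. We divide $A\times B$ into blocks, show that most of it behaves like a grid, and then count within one block.

*Step 1: regular blocks.* The *pieces* of $A$ are its maximal nodes with at most $|A|/8$ lines. They partition $A$. The *span* of a piece $W$ is the set of directions at distance $\preceq\operatorname{diam}W$ from its lines. Different pieces have disjoint spans. Define the pieces of $B$ in the same way, and let $u$ be the direction of $a-b$.

Call $(\ell,m)\in A\times B$ *irregular* if the span of the piece of $\ell$ contains $u$ or the direction of $m$, or if the same holds with $\ell$ and $m$ exchanged. A given direction lies in the span of at most one piece of each pencil. So each of these four conditions accounts for at most $|A||B|/8$ pairs.

Let $W\subseteq A$ and $W'\subseteq B$ be pieces. By the ultrametric inequality, either all pairs of the *block* $W\times W'$ are irregular or none is. Thus the regular blocks contain at least half of $A\times B$. It suffices to find $|W||W'|/16$ costly pairs, in either order, for each regular block.

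*Step 2: a regular block is a grid.* In a regular block, all values $\delta(\ell,m)$ have the same order $\theta\succ\max(\operatorname{diam}W,\operatorname{diam}W')$. Similarly, all values $|ab|\,\delta(m,u)$ with $m\in W'$ have the same order $D$.

Suppose that a center $x$ covers $\ell\in W$ and $m\in W'$. By (1), $d(a,m)$ differs by a bounded amount from $|ab|\,\delta(m,u)$. By Lemma 2.1, applied with $x$ as the common point, it also differs by a bounded amount from $|xa|\,\delta(\ell,m)$. Hence
$$1+|xa|\,\theta\asymp1+D .$$
For $\ell'\in W$ we have $\delta(\ell,\ell')\preceq\theta$, so (2) gives
$$x\text{ covers }\ell'\iff(1+|xa|\,\theta)\,\delta(\ell,\ell')\preceq\theta\iff\delta(\ell,\ell')\preceq\frac{\theta}{1+D}.$$
The last condition is an equivalence relation on $W$ that does not depend on $x$. The symmetric argument gives an equivalence relation of the same form on $W'$. Thus *a center that covers a line of each piece covers exactly one class of each piece.*

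*Step 3: counting.* For $\ell\in W$, let $n(\ell)$ be the number of efficient centers of $X_\ell$ that cover a line of $W'$. Such a center is charged to a balanced node $U\subseteq W$. By Step 2, the child of $U$ that it covers is a class $S$ of $W$, and $\ell$ lies in the other child.

For a fixed $\ell$, different efficient centers give different classes. A class $S$ determines its parent $U$, so it arises for at most $\frac32|S|$ lines $\ell$. Therefore $\sum_{\ell\in W}n(\ell)\le\frac32|W|$, and at least $|W|/4$ lines have $n(\ell)\le1$.

Let $S'$ be a largest class of $W'$. If $|S'|\le\frac34|W'|$, then each of these lines forms a costly pair with at least $|W'|/4$ lines of $W'$, and we are done.

Otherwise, we claim that every pair $(m,\ell)\in S'\times W$ is costly, which again suffices. Suppose that an efficient center of $X_m$ covers $\ell$. The lines of $B$ that it covers form a class $S''\ne S'$ of $W'$. This class is a child of a balanced node $U$ whose other child contains $m$. For $m'\in S'$ and $m''\in S''$ we have
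$$\delta(m,m')\prec\delta(m,m'')\asymp\operatorname{diam}U,$$
so the child containing $m$ contains all of $S'$. Balance now gives $|S''|\ge\frac23|S'|>\frac12|W'|$. This is impossible, since $S'$ and $S''$ are disjoint subsets of $W'$. □

### 4.4 Many pencils

PROOF. **(of Proposition 4.1)** We remove lines in phases $j=0,1,\ldots$. At the start of phase $j$, no center covers more than $M=2^{k-j}$ remaining lines. For $j=0$ this holds by Lemma 4.2. During the phase, whenever a center covers more than $M/2$ remaining lines, we remove that pencil.

Suppose that $M\ge16$ and that the phase removes pencils $A_1,\ldots,A_s$. By Lemma 4.3 they contain at least $s(s-1)M^2/256$ costly pairs.

If $(\ell,m)$ is costly, then $m$ is covered by an inefficient center of $X_\ell$. Each center covers at most $M$ lines of $A_1\cup\dots\cup A_s$. Since $k-\log|A_i|\le j+1$, Lemma 4.2 bounds the number of costly pairs by
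$$sM\cdot(50j+55)\cdot M .$$
Hence $s\le1+256(50j+55)$. The phases with $M\ge16$ therefore remove
$$\sum_{j\ge0}O(j+1)\,2^{k-j}=O(2^k)$$
lines in total.

Afterwards every center covers at most 8 remaining lines. Any one set $X_\ell$ covers all lines but one, so at most $8k+1$ remain. Thus $N=O(2^k)$. □

## 5. CONCLUSIONS AND FUTURE WORK

Certifying the $k$-center radius of lines up to a bounded factor takes $\Theta(2^k)$ lines, although certifying that it is nonzero takes only quadratically many. Approximating the cost of every set of centers takes $\Theta(k2^k)$ lines.

We conjecture that $w(k)=2^{k+1}-1$; Theorems 1.1 and 1.2 confirm this for $k=1$. It is also open whether $O(2^k)$ lines suffice for a factor independent of $k$.

## Appendix

## A. PROOF OF CLAIMS

The first claim follows the scheme of [Alon and Kleitman 1992].

**CLAIM A.1.** *If every subfamily of at most $2k+1$ lines has $r_k\le\rho$, then all lines can be met by $O(k^9)$ balls of radius $4\rho$.*

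PROOF. Put $\gamma=\frac12\binom{2k+1}{3}^{-1}$ and fix any probability distribution on the lines. Among $2k+1$ independent draws, three meet a common ball of radius $\rho$. So three independent draws $\ell,m,m'$ do so with probability at least $2\gamma$. Fix $\ell$ so that this holds over the choice of $m$ and $m'$.

Project the center of the ball to $\ell$. This shows that the intervals $I_m=\{x\in\ell:d(x,m)\le2\rho\}$ and $I_{m'}$ intersect with probability at least $2\gamma$. Truncate the intervals to a long segment that preserves their intersections. Of two intersecting intervals, one contains the left endpoint of the other. Hence some point is within $2\rho$ of lines of total probability at least $\gamma$.

By the minimax theorem, there is a finitely supported probability measure $\mu$ on points such that every tube $T_\ell=\{x:d(x,\ell)\le2\rho\}$ has measure at least $\gamma$. Choose a maximal set of lines whose tubes pairwise intersect in measure less than $\gamma^2/2$. It has fewer than $2/\gamma$ members, because the union of $2/\gamma$ such tubes would have measure greater than 1.

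For each chosen $\ell$, project the restriction of $\mu$ to $T_\ell$ onto $\ell$. Place at most $2/\gamma^2$ quantile points on $\ell$ so as to meet every closed interval of mass at least $\gamma^2/2$.

Every line $m$ has $\mu(T_m\cap T_\ell)\ge\gamma^2/2$ for some chosen $\ell$. The projection of $T_m\cap T_\ell$ lies in the interval $\{x\in\ell:d(x,m)\le4\rho\}$, which therefore contains one of our points. We have used at most $4/\gamma^3=O(k^9)$ points. □

The next claim is the recursion of [Gao et al. 2010, Claim B.4], in the form we need.

**CLAIM A.2.** *Every nonempty finite pseudometric space $P$ has a subset $Q$ of at most $2(k+1)!$ points with the following property. Whenever $Q$ is a union of at most $k$ nonempty sets, each $p\in P$ is within $2\operatorname{diam}S$ of one of these sets $S$.*

PROOF. For $k=0$ take one point. If $|P|\le k$, take $Q=P$. Otherwise choose $k+1$ points in farthest-first order, and let $t$ be the distance from the last one to its predecessors. These points are pairwise at distance at least $t$. The first $k$ of them divide $P$ into at most $k$ cells of diameter at most $2t$. Let $Q$ consist of the $k+1$ points and, for each cell, its subset for $k-1$. Then $|Q|\le k+1+2k\cdot k!\le2(k+1)!$.

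In a cover of $Q$ by at most $k$ sets, some set $S$ has diameter at least $t$. If $S$ meets the cell of $p$, we are done. Otherwise the remaining sets cover the subset chosen for that cell, and induction applies. □

PROOF. **(of Proposition 2.2)** Take a subfamily of at most $2k+1$ lines whose radius $\rho$ is largest possible. By Claim A.1, $\mathcal L$ splits into $O(k^9)$ groups, each passing within $4\rho$ of a point. Apply Claim A.2 to each group, with the pseudometric $\delta$. Let $\mathcal L'$ consist of all the resulting subsets and the initial subfamily.

Given $X$, put $r=4\,\mathrm{cost}(\mathcal L',X)$, so that $r\ge4\rho$. Consider a group with point $a$ and subset $Q$. Cover $Q$ by the sets $S_x=\{m\in Q:d(x,m)\le r\}$, for $x\in X$. Lemma 2.1 gives $|xa|\operatorname{diam}S_x\le4r$.

Every line $\ell$ of the group has $\delta(\ell,S_x)\le2\operatorname{diam}S_x$ for some $x$. Lemma 2.1 then gives $d(\ell,x)\le11r=44\,\mathrm{cost}(\mathcal L',X)$. □

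## B. COVERING POINTS BY STRIPS

For a finite set $P\subset\mathbb{R}^2$, let $s_k(P)$ be the least $r$ such that $P$ lies within distance $r$ of $k$ lines.

**COROLLARY B.1.** *For every $k$ there is an $\alpha$ such that every finite planar set $P$ has a subset $P'$ of at most $C2^k$ points with $s_k(P)\le\alpha\,s_k(P')$. No $\alpha$ works for subsets of at most $2^{k+1}-2$ points.*

PROOF. The duality between the point $(a,b)$ and the line $y=ax+b$ preserves vertical distances. So does a horizontal stretch of either plane. For a line at angle at least $\pi/(2q)$ from the vertical, vertical distance lies between Euclidean distance and $q$ times Euclidean distance.

We first find a subset of bounded size. Take each of $k+1$ equally spaced directions in turn as the vertical. Dualize $P$, stretch until all slopes are at most 1 in absolute value, and apply Proposition 2.2. Let $P'$ be the union of the corresponding subsets, so $|P'|\le n_1=(k+1)n_0(k)$. The $k$ optimal lines for $P'$ all make angle at least $\pi/(2k+2)$ with one of the chosen directions. Hence $s_k(P)\le44\sqrt2\,(k+1)\,s_k(P')$.

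Now delete points as in the proof of Theorem 1.1, with a large factor $\lambda$. In the final set there is an $r>0$ such that each point is farther than $\lambda r$ from $k$ lines that together pass within $r$ of all the other points. Choose a vertical direction at angle at least $\pi/(2kn_1)$ from all these lines. After dualizing and stretching, all dual lines are $\lambda/(\sqrt2\,kn_1)$-exposed with a common radius. For large $\lambda$, Proposition 4.1 gives the upper bound.

For the lower bound, take the $N=2^{k+1}-1$ lines of Lemma 2.3. Choose a vertical direction at angle at least $\pi/(2N)$ from all of them, and dualize. The resulting set $P$ has distinct abscissae, and every proper subset can be covered with vertical error less than $N$.

Stretch $P$ until every line within $\alpha$ of two of its points has slope at most 1 in absolute value. A line serving only one point may be taken horizontal. So $s_k(P)\le\alpha/\sqrt2$ would give a cover with vertical error at most $\alpha$, contrary to Lemma 2.3. Since $\alpha$ is arbitrary, the claim follows. □
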